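# A Short Proof of the Convergence Rate of the Loop Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The loop estimator evaluates one state $s$ of a Markov reward process from one sample path. The leading result of Dai's thesis *On Reward Structures of Markov Decision Processes* bounds its error after $T$ steps by $\widetilde O(\sqrt{\tau_s/T})$, where $\tau_s$ is the maximal expected hitting time of $s$. We derive this theorem, including its lower bound on the number of visits, from one lemma that is proved by summing a geometric series. The argument needs no Hoeffding inequality, no tail bound on return or waiting times, and no Lambert $\mathcal W$ function. It also removes the logarithm of $T$ and lowers the dependence on the discount from $(1-\gamma)^{-2}$ to $(1-\gamma)^{-3/2}$.

## 1 Introduction

The visits of a Markov reward process (MRP) to a state $s$ cut its sample path into independent and identically distributed (IID) *loops*. The loop estimator of Dai and Walter [DW21] estimates the discounted value of $s$ by a ratio of two sums over the loops completed by step $T$. Its convergence rate over steps [Dai23, Theorem 2.4.5] is the bound announced in the abstract of Dai's thesis, and it is the theorem we reprove.

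The difficulty is that the number of completed loops is random and depends on the loops themselves. The original proof goes through five stages:

1. Derive a Bellman equation over loops.
2. Bound the error after a fixed number of loops, using a perturbation argument for the ratio and two applications of Hoeffding's inequality.
3. Prove an exponential tail bound for return times.
4. Bound the time of the $n$-th visit by a union bound over loops.
5. Invert that bound with the Lambert $\mathcal W$ function, and substitute the result into stage 2.

We keep the one-line identity of stage 1 and replace the rest. A large error forces a certain product, with one factor per completed loop, to be at least one. The expectation of this product is awkward to compute at a given step, but its *sum over all later steps* is a geometric series. That series shows each expectation to be comparable to the sum from that step onward, which forces exponential decay.

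The simplification has two parts:

- One lemma (Lemma 4.1), which uses only expected hitting times, gives both conclusions of the theorem through Markov's inequality.
- The error is bounded directly at step $T$ (Theorem 4.2), so no conversion from visits to steps is needed.

Section 3 fixes notation, Section 4 states the results, and Section 5 adds an optional refinement. The complete proof of the theorem occupies Appendices A.1 and A.2.

## 2 Related works

The only earlier proof of the theorem that we know is the one in [DW21], reproduced in [Dai23]. Its return time bound comes from Lee, Ozdaglar and Shah [LOS13] and Aldous and Fill [AF02]. Regenerative estimators of discounted values were also studied by Fox and Glynn [FG89] and by Subramanian and Mahajan [SM18]. Centering a ratio estimator as "numerator minus target times denominator" is a standard device of regenerative simulation [CI75].

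Among general concentration results, the closest is that of Banerjee and Alquier [BA26] on averages over completed cycles. They truncate long cycles and stop an exponential supermartingale at the cycle that crosses the horizon. Their bound involves the observed cycle lengths and a tail term, which must be controlled separately to obtain a deterministic rate. Moulos [Mou20] gives a short proof of a Hoeffding inequality for Markov chains in terms of hitting times, but its deviation bound grows with the hitting time rather than with its square root.

The devices in our proof are classical. Deducing exponential decay from a bound on tail sums is the idea behind Datko's theorem in stability theory [Dat70]; see [PCM13] for discrete time. Summing over time to obtain a geometric series is the usual transform computation of renewal theory. The inequality $e^z\le 1+z+z^2$ is the usual first step toward Bernstein-type bounds. Our contribution is their combination in Lemma 4.1 and its application to the loop estimator.

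## 3 Preliminaries

### 3.1 Markov reward processes

An MRP $(X_t,R_t)_{t\ge0}$ consists of a Markov chain $(X_t)$ on a finite set $\mathcal S$ and rewards $R_t\in[0,r_{\max}]$, each drawn independently from a distribution determined by $X_t$. The initial distribution is arbitrary, and $\mathbb E_x$ denotes expectation when $X_0=x$. The history at step $t$ is $\mathcal F_t:=\sigma(X_0,R_0,\dots,R_{t-1},X_t)$.

Fix a state $s$ and a discount $\gamma\in[0,1)$. With $H_s^+:=\inf\{t>0:X_t=s\}$, define the value, the expected recurrence time and the maximal expected hitting time by

$$
v(s):=\mathbb E_s\Big[\sum_{t\ge0}\gamma^tR_t\Big],\qquad
\rho_s:=\mathbb E_s[H_s^+],\qquad
\tau_s:=\max_{x\in\mathcal S}\mathbb E_x[H_s^+].
$$

Thus $1\le\rho_s\le\tau_s$. We make the same assumption as [Dai23].

**Assumption 3.1 (Reachability).** $\tau_s<\infty$.

### 3.2 Loops and the loop estimator

Let $0\le W_1<W_2<\cdots$ be the steps at which $X_t=s$. The $i$-th *loop* is the segment $(X_t,R_t)_{W_i\le t<W_{i+1}}$. By the strong Markov property, the loops are IID. The length, discounted reward and weight of loop $i$ are

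$$
I_i:=W_{i+1}-W_i,\qquad
G_i:=\sum_{u=0}^{I_i-1}\gamma^uR_{W_i+u},\qquad
w_i:=1-\gamma^{I_i}.
$$

Let $N_t:=\#\{i\ge1:W_{i+1}\le t\}$ count the loops completed by step $t$. The *loop estimator* is

$$
\hat v_T(s):=\frac{\sum_{i=1}^{N_T}G_i}{\sum_{i=1}^{N_T}w_i},
$$

with $\hat v_T(s):=0$ if $N_T=0$. This is the estimator $\hat\beta/(1-\hat\alpha)$ of [Dai23] with the factor $1/N_T$ cancelled.

### 3.3 Problem statement

The theorem to be proved [Dai23, Theorem 2.4.5] says the following. If $T>e\delta\tau_s$, then with probability at least $1-\delta$ the first $T$ steps contain $\widetilde\Omega(T/\tau_s)$ visits to $s$, and

$$
|\hat v_T(s)-v(s)|=\widetilde O\left(\frac{r_{\max}}{(1-\gamma)^2}\sqrt{\frac{\tau_s}{T}\log\frac1\delta}\right).
$$

Each completed loop begins with a visit before step $T$, so for the first claim it suffices to bound $N_T$ from below.

## 4 Main results

### 4.1 Products over loops

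Suppose that each loop multiplies a running product by a factor of mean $1-\rho_s/L$. A loop lasts $\rho_s$ steps on average, so one expects the mean of the product to decay on the time scale $L$. This holds as soon as $L\ge2\tau_s$.

**Lemma 4.1 (Decay of loop products).** *Let $L\ge2\tau_s$. Let $Y_i$ be a fixed measurable function of the $i$-th loop, with $\frac12\le Y_i\le\frac32$ and $\mathbb E[Y_i]=1-\rho_s/L$. Then for every integer $T\ge0$,*

$$
\mathbb E\Big[\prod_{i=1}^{N_T}Y_i\Big]\le4e^{-T/(2L)}.
$$

The factor $Y_i$ may depend on the length $I_i$ in any way.

### 4.2 Rates of convergence

Taking $Y_i$ constant counts the loops. Taking $Y_i$ affine in $G_i-v(s)w_i$ bounds the error.

**Theorem 4.2 (Convergence rate over steps).** *For every integer $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, both*

$$
N_T\ge\frac{T}{4\tau_s}-\log\frac{12}{\delta}
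$$

*and*

$$
|\hat v_T(s)-v(s)|\le\frac{r_{\max}}{(1-\gamma)^{3/2}}\sqrt{\frac{8\tau_s}{T}\log\frac{12}{\delta}}.
$$

*Remark.* This contains the statement in Section 3.3 over its whole range. For the error, that is immediate. For the visits, put $x:=T/\tau_s$ and $\ell:=\log(x/\delta)$, so that $T>e\delta\tau_s$ means $\ell>1$. The count obtained in [Dai23] is of order $x/\ell$, and Theorem 4.2 gives $N_T\ge\lfloor x/(12\ell)\rfloor$. Indeed, this is trivial if $x<12\ell$. Otherwise $x>12$, so $\log(12/\delta)\le\ell\le x/12$ and in fact $N_T\ge x/6$. Rounding down is necessary in any version of the claim, since a chain may need $\tau_s$ steps to reach $s$ for the first time.

Applying the theorem to each state with $\delta/|\mathcal S|$ in place of $\delta$ recovers the uniform bound [Dai23, Corollary 2.4.6].

**Corollary 4.3 (Convergence rate over all states).** *If every $\tau_s$ is finite, then with probability at least $1-\delta$, every state $s$ is visited at least $T/(4\tau_s)-\log(12|\mathcal S|/\delta)$ times in the first $T$ steps, and*

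$$
\max_s|\hat v_T(s)-v(s)|\le\frac{r_{\max}}{(1-\gamma)^{3/2}}\sqrt{\frac{8\max_s\tau_s}{T}\log\frac{12|\mathcal S|}{\delta}}.
$$

## 5 Additional results

The proof of Theorem 4.2 uses the crude bound $w_i\ge1-\gamma$. Using the mean of $w_i$ instead turns the product of the hitting time and the discount horizon into a sum. This refinement is not needed for Section 4.

**Proposition 5.1.** *For every integer $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|\hat v_T(s)-v(s)|\le\frac{r_{\max}}{1-\gamma}\sqrt{\frac8T\Big(\tau_s+\frac{\gamma}{1-\gamma}\Big)\log\frac8\delta}.
$$

When $\tau_s\ge1/(1-\gamma)$, the error relative to the value range $r_{\max}/(1-\gamma)$ is therefore $O\big(\sqrt{\tau_s\log(8/\delta)/T}\big)$, with no dependence on the discount. This is consistent with the weak sensitivity to $\gamma$ in the experiments of [Dai23].

## 6 Discussions

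The sharper rate comes from the steps that were removed. The logarithm of $T$ in the original bound is the cost of requiring every loop to be short, which we never do. The extra factor $(1-\gamma)^{-1/2}$ comes from bounding the numerator and denominator separately, which ignores that a loop of small weight also has small reward.

Working directly at step $T$ also avoids a delicate point. Stage 5 of the original proof applies a bound proved for a deterministic number of loops to the random number $N_T$. Strictly, this needs a further union bound or a maximal inequality. Lemma 4.1 is about $N_T$ from the outset.

Finiteness of $\mathcal S$ plays no role in the proof of Theorem 4.2. It holds on a countable state space if $\tau_s$, taken as a supremum over the states the process can reach, is finite. In particular, it covers the variant in [Dai23] where the process starts in the recurrent class of $s$.

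## Appendix A: Detailed proofs

Throughout, $\rho,\tau,v,\hat v_T$ stand for $\rho_s,\tau_s,v(s),\hat v_T(s)$.

### A.1 Proof of Lemma 4.1

Define

$$
M_t:=\prod_{i=1}^{N_t}Y_i,\qquad m_t:=\mathbb E[M_t],\qquad U_t:=\sum_{u\ge t}m_u.
$$

Then $M_t$ is $\mathcal F_t$-measurable, $0<M_t\le(3/2)^t$, and $m_0=1$.

Fix $t$, and let $k$ be the index of the loop in progress at step $t$, so that $W_{k+1}$ is the first visit to $s$ strictly after $t$. If $t<W_1$, take $k=0$ and $Y_0:=1$. From step $t$ on, the product equals $M_t$ for $W_{k+1}-t$ steps, then $M_tY_k$ for $I_{k+1}$ steps, and so on. Hence

$$
\sum_{u\ge t}M_u=M_t\,(W_{k+1}-t)+M_tY_k\,\big(I_{k+1}+Y_{k+1}I_{k+2}+Y_{k+1}Y_{k+2}I_{k+3}+\cdots\big).
$$

By the Markov property at $t$, we have $\mathbb E[W_{k+1}-t\mid\mathcal F_t]\le\tau$. By the strong Markov property at $W_{k+1}$, the series in parentheses is independent of $M_tY_k$. Within each of its terms the factors come from different loops, so the series has mean

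$$
\sum_{j\ge0}(1-\rho/L)^j\,\rho=L.
$$

Taking expectations, and using $\frac12\le Y_k\le\frac32$ and $\tau\le L/2$, we obtain

$$
\frac L2\,m_t\;\le\;U_t\;\le\;\Big(\tau+\frac{3L}{2}\Big)m_t\;\le\;2L\,m_t. \tag{1}
$$

The upper bound gives $U_{t+1}=U_t-m_t\le\big(1-\frac1{2L}\big)U_t$ and $U_0\le2L$. The lower bound then gives

$$
m_T\le\frac2L\,U_T\le4\Big(1-\frac1{2L}\Big)^T\le4e^{-T/(2L)}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 4.2

Put $b:=\log(12/\delta)$. We show that each of three events has probability at most $4e^{-b}=\delta/3$: too few loops, too high an estimate, and too low an estimate.

**Number of loops.** Apply Lemma 4.1 with $L=2\tau$ and the constant $Y_i=1-\rho/(2\tau)\in[\frac12,1]$. Since $Y_i\ge1/e$, we get $\mathbb E[e^{-N_T}]\le4e^{-T/(4\tau)}$. Markov's inequality gives

$$
\mathbb P\big[N_T<T/(4\tau)-b\big]\le4e^{-b}.
$$

**Error.** Rescale the rewards so that $r_{\max}=1-\gamma$. Then

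$$
0\le G_i\le w_i,\qquad 1-\gamma\le w_i\le1,\qquad v,\hat v_T\in[0,1],
$$

and the claimed error bound is $\varepsilon:=\sqrt{8\tau b/((1-\gamma)T)}$.

Splitting the sum that defines $v$ at the first return to $s$ gives, by the strong Markov property, $v=\mathbb E[G_1]+\mathbb E[\gamma^{I_1}]\,v$. This is the loop Bellman equation of [DW21]. It says that $D_i:=G_i-vw_i\in[-1,1]$ has mean zero.

Let $\lambda=\pm\varepsilon/2$ and $a:=v+2\lambda$. The event

$$
E:=\{\lambda(\hat v_T-a)\ge0\}
$$

is $\{\hat v_T\ge v+\varepsilon\}$ for one sign and $\{\hat v_T\le v-\varepsilon\}$ for the other. It is empty unless $a\in[0,1]$, so assume $a\in[0,1]$. Then $|\lambda|\le\frac12$. Set

$$
L:=\frac{\tau}{(1-\gamma)\lambda^2}=\frac{T}{2b},\qquad
Z_i:=\lambda(G_i-aw_i)=\lambda D_i-2\lambda^2w_i.
$$

Both $G_i$ and $aw_i$ lie in $[0,w_i]$, so $|Z_i|\le|\lambda|w_i\le\frac12$. Therefore

$$
\begin{aligned}
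e^{Z_i}&\le1+Z_i+Z_i^2\\
&\quad\triangleright\ \text{since } Z_i^2\le\lambda^2w_i\\
&\le1+\lambda D_i-\lambda^2w_i\\
&\quad\triangleright\ \text{since } \lambda^2w_i\ge\lambda^2(1-\gamma)=\tau/L\ge\rho/L\\
&\le1+\lambda D_i-\rho/L\;=:\;Y_i.
\end{aligned}\tag{2}
$$

These factors satisfy the hypotheses of Lemma 4.1, because $\frac12<e^{-1/2}\le Y_i\le\frac32$, $\mathbb E[Y_i]=1-\rho/L$, and $L\ge4\tau$. On $E$ we have

$$
\sum_{i=1}^{N_T}Z_i=\lambda(\hat v_T-a)\sum_{i=1}^{N_T}w_i\ge0,
$$

also when $N_T=0$, so (2) gives $\prod_{i=1}^{N_T}Y_i\ge1$. By Markov's inequality and Lemma 4.1,

$$
\mathbb P[E]\le4e^{-T/(2L)}=4e^{-b}.\qquad\blacksquare
$$

### A.3 Proof of Proposition 5.1

Let $h:=\tau+\gamma/(1-\gamma)$. We first show that $\rho\le h\,\mathbb E[w_1]$. Start the process at $s$ and write $I=I_1$. Telescoping the sequence $\gamma^u(I-u)$ gives

$$
I=\sum_{u=0}^{I-1}\gamma^u\big(\gamma+(1-\gamma)(I-u)\big).
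$$

On the event $\{I>u\}\in\mathcal F_u$ we have $\mathbb E[I-u\mid\mathcal F_u]\le\tau$. Hence

$$
\rho\le\big(\gamma+(1-\gamma)\tau\big)\,\mathbb E\Big[\sum_{u=0}^{I-1}\gamma^u\Big]=h\,\mathbb E[w_1].
$$

Now repeat the error argument of Appendix A.2 with

$$
b:=\log\frac8\delta,\qquad
\varepsilon:=\sqrt{\frac{8hb}{T}},\qquad
L:=\frac h{\lambda^2}=\frac T{2b},\qquad
Y_i:=1+\lambda D_i-\frac{\rho\,w_i}{L\,\mathbb E[w_1]}.
$$

Since $\rho/(L\,\mathbb E[w_1])\le\lambda^2$, the first two inequalities of (2) again give $e^{Z_i}\le Y_i$. As before, $\frac12\le Y_i\le\frac32$, $\mathbb E[Y_i]=1-\rho/L$, and $L\ge4\tau$. Each of the two events $E$ thus has probability at most $4e^{-b}=\delta/2$. $\blacksquare$
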